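# WHEN GREEDY LEARNS NOTHING: A ONE-FORMULA COUNTEREXAMPLE FOR CONVEX-HULL SEARCH

Claude

*Autonomous unpublished manuscript*

## Abstract

In convex-hull search, a query reveals one candidate's energy, and the candidate earns a reward only if it lies on the lower hull of the whole pool. Anonymous (2026) proved that greedy search can obtain an arbitrarily small fraction of the optimal utility, even with two queries. Their construction uses four kinds of candidates along a parabola of reference phases, together with estimates showing that its parts do not interfere. We prove the same statement with one formula for the energies and one comparison of slopes. The instance has $n$ candidates, two elemental references, and a hull made of two segments. Greedy earns $2/n$, while the optimum earns $1$. The instance is also extremal: for every budget $2\le B\le n$, it attains the exact worst-case ratio $B/n$.

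## 1 Introduction

Active search is often run greedily, by querying the candidate most likely to be a discovery. In stability screening, a discovery is a structure on the lower convex hull of all competing phases, so its status depends on energies that may never be measured. Anonymous (2026) call this *pool-dependent utility*. Their main worst-case result, Proposition 3 of that paper, states that repeated greedy search has no uniform approximation guarantee. This is the result we reprove. Their two-step identity and weak-movement bound already have short proofs, and we do not use them.

A bad instance needs three properties. Each candidate should rarely be stable, greedy's first query should teach it little, and some other query should locate a stable candidate. The original proof builds these properties from separate specialists, competitors, decoys, and a probe. Most of its work lies in checking the hull in each composition interval and ruling out chords between intervals. All three properties already hold for points on a V whose tip slides along a fixed left arm.

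This note contributes two results. The first is a short proof of the theorem, with no loss of strength. The second is that the same instance determines greedy's worst-case ratio for every pool size and budget.

## 2 Convex-Hull Search under Pool-Dependent Utility

### 2.1 Observations and terminal labels

A binary-composition instance has candidates $1,\dots,n$ with known compositions $c_j\in[0,1]$, a known prior on their energies $(E_1,\dots,E_n)$, and a finite set of fixed reference phases. Each phase is a point in the composition–energy plane. The label $Y_j$ equals $1$ if $(c_j,E_j)$ lies on the lower convex hull of all candidates and references, and equals $0$ otherwise. A candidate with $Y_j=1$ is *stable*.

Querying $j$ costs one unit and reveals exactly its own energy $E_j$. A policy with budget $B$ adaptively queries a set $S$ of $B$ distinct candidates and receives $\sum_{j\in S}Y_j$. We write $V_B^\star$ for the largest expected utility of any policy.

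### 2.2 Repeated greedy search

At a history $h$, let $p_h(j)=\Pr(Y_j=1\mid h)$. Repeated greedy search selects the unqueried candidate with the largest $p_h(j)$, taking the smallest index in a tie. Anonymous (2026) call this policy Delta-Hull. Its expected utility is $V_B^{\mathrm{greedy}}$.

## 3 Worst-Case Lookahead Value

**Two queries.** The following is the original statement.

**Proposition 1** (No uniform approximation guarantee; Anonymous, 2026, Proposition 3)**.** *Given any $\eta>0$, some finite binary-composition instance with exact self-energy observations, equal query costs, and budget two satisfies*

$$V_2^{\mathrm{greedy}}<\eta\,V_2^\star .$$

Our instance has the elemental references $(0,0)$ and $(1,0)$. With $Z$ uniform on $\{1,\dots,n\}$, its candidates are

$$c_j=\frac{j}{2n},\qquad E_j=|j-Z|-Z+\tfrac12,\qquad j=1,\dots,n. \tag{1}$$

**Proof intuition.** The candidates lie on a V with its tip at candidate $Z$. The segments from the tip to the references form a flatter V, so only the tip is stable. Greedy begins at the left end, whose energy is the same for every $Z$. The energy at the right end determines $Z$. Table 1 shows the case $n=4$, and Appendix A.1 contains the complete proof.

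Table 1: Energies for $n=4$, with the stable candidate in bold. The first column is constant, and the last column identifies the row.

| | $E_1$ | $E_2$ | $E_3$ | $E_4$ |
|---|---|---|---|---|
| $Z=1$ | **−0.5** | 0.5 | 1.5 | 2.5 |
| $Z=2$ | −0.5 | **−1.5** | −0.5 | 0.5 |
| $Z=3$ | −0.5 | −1.5 | **−2.5** | −1.5 |
| $Z=4$ | −0.5 | −1.5 | −2.5 | **−3.5** |

The labels are pool-dependent. For $j<n$, the worlds $Z=j$ and $Z=j+1$ give candidate $j$ the same energy $\frac12-j$. It is stable in the first and displaced by its neighbor in the second.

**Arbitrary budgets.** No instance of the same size is worse for greedy.

**Proposition 2** (Exact worst-case ratio)**.** *For $2\le B\le n$, every instance with $n$ candidates satisfies*

$$V_B^{\mathrm{greedy}}\ \ge\ \frac Bn\,V_B^\star . \tag{2}$$

*Instance (1) attains equality, with $V_B^{\mathrm{greedy}}=B/n$ and $V_B^\star=1$.*

Appendix A.2 proves this result, which is not needed for Proposition 1. It implies that for $\eta\le1$, any instance witnessing Proposition 1 has more than $2/\eta$ candidates. Construction (1) works for every such pool size.

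## 4 Related work

The closest work is Anonymous (2026), which contains the only earlier proof of Proposition 1 that we know. We keep its plan: a uniform hidden index, an uninformative greedy query, and another query whose energy reveals the index. Our contribution is to realize that plan by Eq. (1), where candidate $1$ serves as the decoy, candidate $n$ as the probe, and the tip as the competitor of all other candidates. Table 2 compares the proofs.

Table 2: The two constructions. The integer $K$ is the number of worlds in the original.

| | Anonymous (2026) | Eq. (1) |
|---|---|---|
| Candidates | $K^2+2K-1$, of four kinds | $n$, from one formula |
| References | $K+4$, on a parabola | the two elements |
| Hull verification | local facets and cross-interval chord estimates | one slope comparison |
| Ratio at budget two | at most $4/K$ | exactly $2/n$ |

The idea of a revealing query is older. Russo & Van Roy (2018) give a bandit example in which a uniform hidden index selects the best arm and the reward of an extra arm encodes that index. Thompson sampling and upper-confidence-bound algorithms never play the extra arm. In that example, rewards are assigned freely and observed directly, whereas here they must arise from a hull.

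In standard active search, where a query returns the label itself, Garnett et al. (2012) show that longer lookahead can beat shorter lookahead by any factor, using a budget that grows with the factor. Jiang et al. (2017) rule out constant-factor approximation by efficient policies with oracle access to posterior marginals. Greedy guarantees hold under adaptive monotonicity and submodularity (Golovin & Krause, 2011). Anonymous (2026) show that hull search can violate the latter condition, and Appendix A.3 recovers this from Eq. (1).

## 5 Conclusion

A V-shaped pool with two elemental references suffices to make greedy hull search arbitrarily suboptimal, and it attains the worst possible ratio $B/n$. Like the original construction, it uses a specially designed correlated prior, so it does not predict the value of planning on real materials.

## AI use statement

An AI model produced the construction, proofs, and text of this note. The proofs have not been formally verified.

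## A Proofs and additional results

### A.1 Proof of the main result

*Proof of Proposition 1.* Take instance (1) with $n>\max\{2,2/\eta\}$. Stretch the composition axis by $2n$, so that the references sit at $0$ and $2n$ and candidate $j$ sits at $j$, with energy $|j-Z|-Z+\frac12$.

The candidates lie on a V with slopes $\pm1$ and tip $(Z,\frac12-Z)$. The tip lies below both references by less than $Z$, and is at horizontal distance at least $Z$ from each. The segments joining it to the references therefore have slopes in $(-1,0)$ and $(0,1)$. They form a convex curve with every other candidate strictly above it, so they are the lower hull, and only candidate $Z$ is stable.

Each candidate thus has success probability $1/n$. Greedy queries candidate $1$, learns nothing because $E_1=-\frac12$ always, and queries candidate $2$. Hence $V_2^{\mathrm{greedy}}=2/n<\eta$.

Another policy queries candidate $n$, reads $Z$ from $E_n=n-2Z+\frac12$, and then queries candidate $Z$ (or any other candidate if $Z=n$). It always collects the unique stable candidate, so $V_2^\star=1$. □

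### A.2 Proof of the exact ratio

*Proof of Proposition 2.* The lower bound is a routine averaging argument. Consider a history $h$ with $m$ unqueried candidates whose probabilities $p_h(j)$ sum to $M$. We show by induction on $b$, for $1\le b\le m$, that greedy's next $b$ selections have expected total label at least $bM/m$.

Its first selection has probability $p\ge M/m$, which settles $b=1$. By the tower property, the updated probabilities of the other $m-1$ candidates have expected sum $M-p$. For $b\ge2$, the induction hypothesis therefore gives an expected total of at least

$$p+\frac{b-1}{m-1}(M-p)=\frac{(m-b)p+(b-1)M}{m-1}\ \ge\ \frac{bM}{m}.$$

At the empty history, $m=n$ and $M=\mathbb E\sum_jY_j\ge V_B^\star$. This proves Eq. (2).

In instance (1), the hull calculation and the optimal policy of Appendix A.1 are valid for every $n\ge2$, so $V_B^\star=1$. Moreover, $E_j=\frac12-j$ exactly when $Z\ge j$. Suppose that greedy has queried $1,\dots,t$ and that $Z>t$. Its observations amount to the event $\{Z\ge t\}$, so all unqueried candidates are tied and it selects $t+1$. Greedy thus proceeds in index order until it reaches $Z$ or exhausts its budget. Its value is $\Pr(Z\le B)=B/n$. □

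### A.3 Further properties of the instance

**Tie-breaking.** Proposition 1 does not depend on ties. Perturb the uniform prior to probabilities $w_1>w_2>\dots>w_n>0$, keeping $w_1+w_2<\eta$. Both greedy choices are then strict, and the same proof gives $V_2^{\mathrm{greedy}}=w_1+w_2$ and $V_2^\star=1$.

**Hull tolerance.** Suppose that candidates within $\tau\ge0$ of the hull count as stable. In the stretched coordinates, both hull slopes have absolute value at most $(Z-\frac12)/Z\le1-\frac1{2n}$. Every candidate other than $Z$ is therefore at least $\frac1{2n}$ above the hull. Multiplying all energies by a constant greater than $2n\tau$ gives the same labels as before, so both propositions continue to hold.

**Adaptive submodularity.** This property requires that further observations never increase a candidate's expected marginal utility. In instance (1), the expected marginal utility of candidate $1$ is initially $1/n$. It rises to $1$ after the observation $E_n=n-\frac32$, which identifies $Z=1$. This recovers Proposition 5 of Anonymous (2026), the other result that relied on the original construction.
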